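# Grouping Words without Ambiguity

Claude

*Autonomous unpublished manuscript*

## Abstract

Chubarian et al. (2021) shrink a vocabulary by merging words into groups, and ask that different sentences stay different. Their guarantee concerns a proxy for this requirement, the unigram entropy. We study the requirement itself, for an explicitly listed corpus with $n$ words and sentences of a fixed length $k\ge2$. Call a corpus $d$-diverse if confusing two of its sentences takes at least $d$ merges, where $1\le d\le k$. Every corpus is 1-diverse. We show that the least number of groups keeping all sentences distinct can be approximated in expected polynomial time within $O(n^{\theta})$, where

$$\theta=\min\Big\{\frac{k-1}{k+d},\;1-\frac dk\Big\},$$

and that no smaller exponent is possible unless NP ⊆ BPP. The two-word case also determines the approximation exponent of the harmonious chromatic number of an $n$-vertex graph: it is $1/3$ unless P = NP. The best previous hardness factor we know for that problem is a constant.

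## 1 Introduction

Replacing words by group labels makes a vocabulary smaller, but it can erase the difference between sentences. Chubarian et al. (2021) propose to merge *semantically diverse* words, so that the surrounding context reveals which word was meant. They give algorithms based on random sampling, distances and entropy, and prove a ratio of about $1/4$ for maximizing unigram entropy. Their motivating goal, a unique representation for each sentence, is left without a guarantee. We call a grouping that meets this goal *lossless*, and ask:

*"How close can an efficient algorithm come to the smallest lossless grouping?"*

For example, take the corpus (a) "dogs bark"; (b) "cats purr". Merging "dogs" with "cats" is harmless, and so is merging "bark" with "purr". Doing both turns each sentence into "A B". The groups {dogs, purr} and {cats, bark} instead give "A B" and "B A". Merges that are safe separately can therefore be unsafe together.

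To measure this, we call a corpus on $n$ words *$d$-diverse* if every grouping with more than $n-d$ groups is lossless. Our example is 2-diverse: any two words can be merged. This is the most favorable situation that a pairwise test of diversity could certify. It leads to a second question:

*"Does grouping become easy when all words are diverse?"*

We answer both questions for every fixed sentence length, assuming NP ⊄ BPP. Diversity improves the best ratio, but only slightly when sentences are long. For instance, suppose that a 2-diverse corpus of 28-word sentences is promised to have a lossless grouping with $n^{0.1+\varepsilon}$ groups. No efficient algorithm can always find one with $n^{1-\varepsilon}$ groups.

Our key observation is that a hard coloring problem can be hidden entirely in the interactions among several merges. Our contributions, for fixed $k\ge2$ and $1\le d\le k$, are as follows.

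1. *An algorithm.* Random grouping, with private groups for overloaded words and resampling of collisions, has ratio $O(n^\theta)$ on $d$-diverse corpora (§3).
2. *A matching lower bound.* The exponent $\theta$ cannot be lowered unless NP ⊆ BPP. For $d=1$, assuming P ≠ NP suffices against deterministic algorithms (§4).
3. *An application to graphs.* The harmonious chromatic number is NP-hard to approximate within $n^{1/3-\varepsilon}$, which matches a greedy upper bound (§3.3).

## 2 Related work

The unigram objective is well understood. Cicalese et al. (2018) prove that it is strongly NP-hard, and approximate it within 0.0861 bits and within a factor $10/11$. Our objective depends on which words occur together. Geiger and Hofer-Temmel (2016), building on Witsenhausen (1976), obtain lossless groupings of the states of a Markov chain from clique partitions. Their criterion is a sufficient condition on pairs of states. In a 2-diverse corpus, no single pair is an obstacle.

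For two-word sentences, our problem is closely related to *harmonious coloring*, whose NP-hardness goes back to Hopcroft and Krishnamoorthy (1983). The strongest inapproximability results we know are those of Marinescu-Ghemeci et al. (2021): a factor $1.17-\varepsilon$ unless P = NP, and $4/3-\varepsilon$ from the hardness of Unique Games. We raise this to $n^{1/3-\varepsilon}$ without using Unique Games. The matching upper bound is a greedy argument in the style of Edwards and McDiarmid (1994), included for completeness. Bosek et al. (2016) bound harmonious colorings of hypergraphs by entropy compression, a relative of the resampling method of Moser and Tardos (2010) that we use.

Our reductions start from the hardness of graph coloring (Feige and Kilian, 1998; Zuckerman, 2007). The short reduction for $d=1$ subdivides edges and clones vertices, a device used for coloring squares of graphs by Agnarsson et al. (2000). The reduction for $d\ge2$ samples from a graph product, an idea of Berman and Schnitger (1992). Its main new step is to force collisions in every small grouping while deleting all sentences that would violate diversity.

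## 3 Algorithms for Lossless Grouping

A *corpus* is an explicitly listed set $S\subseteq\mathbb V^k$ of distinct sentences, where $|\mathbb V|=n$. A *grouping* $\gamma$ maps words to groups and acts on sentences word by word. It is *lossless* if it is injective on $S$. We write $C^*$ for the least number of groups in a lossless grouping. The integers $k\ge2$ and $1\le d\le k$ are fixed, and implicit constants may depend on them. Proofs not given in the main text appear in Appendix B.

### 3.1 Ranks of Sentence Pairs

For distinct sentences $x,y$, form a graph with an edge $\{x_i,y_i\}$ for each position where $x_i\ne y_i$. Let $U_{xy}$ be the set of endpoints, so $|U_{xy}|\le2k$. The *rank* $\rho(x,y)$ is the number of edges in a spanning forest of this graph.

We have $\gamma(x)=\gamma(y)$ exactly when $\gamma$ is constant on each component. Hence $S$ is $d$-diverse exactly when all ranks are at least $d$. Also, a uniformly random assignment to $K$ groups confuses $x$ and $y$ with probability $K^{-\rho(x,y)}$.

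Both a small optimum and high diversity limit the number of low-rank pairs. Put $A=(2k)^k$.

**Lemma 1.** *Let $S$ be $d$-diverse.*

1. *$|S|\le (C^*)^k$, and each word occurs in at most $kn^{k-d}$ sentences.*
2. *For $x\in S$ and $d\le r\le k$, at most $A\min\{(C^*)^r,n^{r-d+1}\}$ sentences $y\in S$ have $\rho(x,y)=r$.*

### 3.2 Random Grouping with Private Groups

Chubarian et al. suggest that frequent words deserve groups of their own. Algorithm 1 follows this advice, with frequency replaced by the *load*

$$w_K(v)=\sum_{\{x,y\}\subseteq S:\;v\in U_{xy}}K^{-\rho(x,y)}.$$

**Algorithm 1** Lossless Random Grouping

**Input:** Corpus $S\subseteq\mathbb V^k$. **Output:** Lossless grouping $\gamma$.

1. For $K=1,\dots,n$, compute $W_K=\{v:w_K(v)>1/(8k)\}$.
2. Choose $K$ minimizing $K+|W_K|$.
3. Give each word of $W_K$ a private group.
4. Assign the other words independently and uniformly to $K$ further groups.
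5. While distinct $x,y\in S$ have $\gamma(x)=\gamma(y)$, redraw the groups of the words in $U_{xy}$.
6. Discard empty groups and return $\gamma$.

Our main result is that this algorithm has the best possible exponent, unless NP ⊆ BPP.

**Theorem 1.** *Fix $k\ge2$ and $1\le d\le k$, and let $\theta=\min\{\frac{k-1}{k+d},1-\frac dk\}$. On $d$-diverse corpora of $k$-word sentences:*

*(a) Algorithm 1 runs in expected polynomial time and returns a lossless grouping with $O(n^\theta C^*)$ groups.*

*(b) For fixed $0<\varepsilon<\theta$, no randomized polynomial-time algorithm approximates $C^*$ within $n^{\theta-\varepsilon}$, unless NP ⊆ BPP.*

*(c) If $k\ge2d-1$, then for fixed $0<\varepsilon<\theta/2$ no such algorithm distinguishes $C^*\le n^{1-\theta+\varepsilon}$ from $C^*>n^{1-\varepsilon}$, unless NP ⊆ BPP.*

*For $d=1$, the tasks in (b) and (c) are NP-hard under deterministic reductions.*

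The first expression for $\theta$ applies when $k\ge d^2$, and the second when $k\le d^2$. Table 1 lists some values.

| | $k=2$ | $k=3$ | $k=4$ | $k=9$ | $k=28$ |
|---|---|---|---|---|---|
| $d=1$ | 1/3 | 1/2 | 3/5 | 4/5 | 27/29 |
| $d=2$ | 0 | 1/3 | 1/2 | 8/11 | 9/10 |
| $d=3$ | – | 0 | 1/4 | 2/3 | 27/31 |

Table 1: The exponent $\theta$.

### 3.3 Harmonious Coloring

A proper coloring of a graph $G$ is *harmonious* if no two edges receive the same unordered pair of colors. Let $h(G)$ be the least number of colors in such a coloring.

**Theorem 2.** *For graphs with $n$ vertices and maximum degree $\Delta\ge1$, and each sufficiently small fixed $\varepsilon>0$:*

*(a) A deterministic polynomial-time algorithm approximates $h$ within $O(\min\{\sqrt\Delta,n/\Delta\})$, which is $O(n^{1/3})$.*

*(b) Approximating $h$ within $n^{1/3-\varepsilon}$ is NP-hard, even on bipartite graphs.*

*(c) Fix $0<a\le1/2$. Unless NP ⊆ BPP, no randomized polynomial-time algorithm has ratio $n^{a/2-\varepsilon}$ on bipartite graphs with no isolated vertices and $\Delta\le n^a$.*

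## 4 Graph Coloring as Lossless Grouping

Write $\chi$ for the chromatic number and $\alpha$ for the independence number. We use the hardness of coloring in the following gap form.

**Fact 1** (Feige and Kilian, 1998; derandomized by Zuckerman, 2007). *For every fixed $0<\delta<1/2$, given a graph $H$ on $M$ vertices, it is NP-hard to distinguish $\chi(H)\le M^\delta$ from $\alpha(H)\le M^\delta$.*

When $d=1$, we can force two words apart by placing them in the same context. Cloning each vertex $T$ times makes the groups spent on the contexts negligible.

**Lemma 2.** *Let $T=\lceil M^{2/(k-1)}\rceil$. From $H$ one can construct, in deterministic polynomial time, a corpus on $(M+1)T$ words with*

$$MT/\alpha(H)\le C^*\le T(\chi(H)+1).$$

When $d\ge2$, no two words may be forced apart, so we need a different construction. Its parameters are positive integers $T,R$, an even integer $B\ge2$, and a *tail length* $\ell$ with $d\le\ell\le k$.

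**Words.** Put $m=MT$. Each position $i$ has its own copy $\mathbb V_i$ of $V(H)\times[T]$, so $n=km$. Words $(u,s)$ and $(v,t)$ of the same copy are *linked* if $s\ne t$ or $uv$ is an edge of $H$.

**Clashes.** Let $\Omega=\mathbb V_1\times\dots\times\mathbb V_k$. Two sentences of $\Omega$ *clash* if they differ in fewer than $d$ positions, or if there is no position at which their words are linked. This relation is symmetric, and every sentence clashes with itself.

**The corpus.** Draw $R$ independent *bundles*, one after another. A bundle has one uniformly random *context*, which supplies the first $k-\ell$ words. The context is completed $B$ times by independent uniform *tails* of $\ell$ words. A draw is *kept* if it clashes with no earlier draw, whether or not that earlier draw was kept. The corpus $S$ consists of the kept draws.

**Lemma 3.** *The corpus $S$ is always $d$-diverse, and $C^*\le T\chi(H)$.*

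In the other direction, suppose that $\alpha(H)$ is small. A grouping with few groups must then contain large matchings of linked words inside its groups. Swapping each word of a tail with its partner preserves the grouped sentence and creates no clash. We show that some sentence and its swapped version are both drawn and both kept.

Put $p_j=T^{-j}+2^jm^{-(j-d+1)}$. Clashes will be rare provided that

$$RBp_k\le\frac1{200},\qquad Bp_\ell\le\frac1{200}.\tag{1}$$

**Lemma 4.** *Assume (1). Let $g\ge1$ be an integer, and fix a grouping $\gamma$ with at most $m/(100kg\,\alpha(H))$ groups. Put*

$$q=\exp\Big(-\frac{B^2g^\ell}{8m^\ell}\Big)+2m^ke^{-B/100}.$$

*The probability that $\gamma$ is lossless on $S$ is at most $\min\{q,\,((1+q)/2)^R\}$.*

It remains to make this probability small enough to exclude all such groupings at once. With $\ell=d$, condition (1) limits a bundle to about $\min\{T^d,m\}$ draws. The two terms of this minimum produce the transition at $k=d^2$.

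**Lemma 5.** *In each case below there are parameters, polynomial in $M$, for which the bound on $C^*$ holds with probability $1-o(1)$ as $M\to\infty$, uniformly in $H$.*

1. *If $d\ge2$ and $k\ge2d-1$, one can have*
$$T=\Theta(n^{1-\theta}),\qquad C^*=\Omega\Big(\frac{n}{\alpha(H)\ln^2n}\Big).$$
2. *For fixed rational $\beta$ with $1<\beta\le\min\{k-d+1,(k+1)/2\}$, one can have $\ell=k$, $R=1$, $B=\Theta(n^\beta)$, condition (1), and*
$$T=\Theta(n^{\beta/k}),\qquad C^*=\Omega\Big(\frac{n^{(2\beta-1)/k}}{\alpha(H)\ln n}\Big).$$

The lower bounds now follow.

*Proof of Theorem 1(b) and (c).* Since $\theta>0$, we have $d<k$. Apply Fact 1 with $\delta=\varepsilon/3$. Every construction has $M\le n$.

Suppose that $k\ge2d-1$. If $d=1$, use the deterministic construction of Lemma 2, where $n=\Theta(M^{(k+1)/(k-1)})$ and $T=\Theta(n^{1-\theta})$. Otherwise use Lemmas 3 and 5(1). The two cases of Fact 1 give, respectively,

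$$C^*=O(n^{1-\theta+\delta})\qquad\text{and}\qquad C^*=\Omega(n^{1-\delta}/\ln^2n).$$

This proves (c).

Suppose that $k<2d-1$. Then $k<d^2$, so $\theta=1-d/k$. The value $\beta=k-d+1$ is allowed in Lemma 5(2), and $(\beta-1)/k=\theta$. The two cases give

$$C^*=O(n^{\beta/k+\delta})\qquad\text{and}\qquad C^*=\Omega(n^{\beta/k+\theta-\delta}/\ln n).$$

For every $k$, the gap is thus $\Omega(n^{\theta-2\delta}/\ln^2n)$, which exceeds $n^{\theta-\varepsilon}$ by a growing factor. The randomized reductions err with probability $o(1)$. This proves (b). □

## 5 Conclusion

Assuming NP ⊄ BPP, we determined the approximation exponent of lossless grouping for every fixed sentence length and level of diversity. A repaired random grouping attains it. No efficient use of distances, embeddings or entropy can improve this exponent in the worst case.

These results concern exact distinctness on worst-case corpora, and make no claim about accuracy on NLP tasks. Exactness matters. By Lemma 1, a random assignment to $K\ge C^*$ groups makes a given sentence ambiguous with probability at most $kAC^*/K$. The polynomial loss is therefore the cost of removing the last ambiguities.

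## Appendix A Notation

- $\mathbb V$, $n$: the vocabulary and its size
- $S$, $k$, $d$: the corpus, its sentence length and its diversity
- $C^*$: the least number of groups in a lossless grouping
- $U_{xy}$, $\rho(x,y)$: the words at positions where $x,y$ differ, and the rank of the pair
- $H$, $M$: the input graph of a reduction and its number of vertices
- $T$, $m=MT$: the number of clones per vertex and of words per position
- $R$, $B$, $\ell$: the number of bundles, the draws per bundle and the tail length
- $[T]$: the set $\{1,\dots,T\}$

## Appendix B Deferred proofs

### B.1 The upper bound

*Proof of Lemma 1.* An optimal grouping maps $S$ injectively into $[C^*]^k$. By diversity, any $k-d+1$ positions determine a sentence. Hence at most $n^{k-d}$ sentences have a given word at a given position. This proves part 1.

For part 2, call a word of $y$ *new* if it does not occur in $x$. Every new word lies in $U_{xy}$, and every component of the graph of the pair contains a word of $x$. So if $\rho(x,y)=r$, then $y$ has $s\le r$ distinct new words. Replace them by placeholders $1,\dots,s$, in order of first appearance. Each position now holds a word of $x$ or a placeholder, so at most $A$ patterns arise.

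Fix a pattern. Its sentences are determined by their $s$-tuples of new words. These tuples have distinct images under an optimal grouping, so there are at most $(C^*)^s\le(C^*)^r$ of them.

If two tuples differ in $j$ entries, the graph of the two corresponding sentences has at most $j$ distinct edges. Diversity gives $j\ge d$. Thus there is at most one tuple when $s<d$, and otherwise the first $s-d+1$ entries determine the tuple. In either case there are at most $n^{r-d+1}$ tuples. □

**Fact 2** (Moser and Tardos, 2010). *Consider finitely many events, each determined by some of a finite set of independent variables. Suppose that numbers $z_E\in(0,1)$ satisfy $\Pr[E]\le z_E\prod_{F}(1-z_F)$, where $F$ ranges over the other events sharing a variable with $E$. Repeatedly redrawing the variables of an event that holds reaches an assignment avoiding all events after at most $\sum_Ez_E/(1-z_E)$ redraws in expectation.*

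*Proof of Theorem 1(a).* We first bound the running time. A pair with $U_{xy}\cap W_K\ne\emptyset$ is never confused. For every other pair, let $E$ be the event that it is confused, and put $z_E=2\Pr[E]\le1/(4k)$. The event involves at most $2k$ words, each of load at most $1/(8k)$. The numbers $z_F$ of its neighbors therefore sum to at most $1/2$, so $\prod_F(1-z_F)\ge1/2$. By Fact 2, the expected number of redraws is at most $|S|^2$. The output is lossless by the stopping rule.

Now write $C=C^*$ and $L=n^\theta$. If $4kCL>n$, the claim holds because the output has at most $n$ groups. Otherwise $C\le n^{1-\theta}$, and the value $K=\lceil4kCL\rceil$ is among those tried. It suffices to show that $|W_K|=O(CL)$.

Let $P_r$ be the number of pairs of rank $r$, for $d\le r\le k$. Lemma 1 gives $P_r\le AC^k\min\{C^r,n^{r-d+1}\}$. Consider the inequality

$$P_r\le A(CL)^{r+1}.\tag{2}$$

If $\theta=(k-1)/(k+d)$, then $C\le n^{(d+1)/(k+d)}$. Hence $C^{k-1}\le L^{d+1}\le L^{r+1}$, and (2) holds for every $r$.

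If $\theta=1-d/k$, then $C\le n^{d/k}$. For $r<k$ we get

$$C^{k-r-1}n^{r-d+1}\le n^{d(k-r-1)/k+r-d+1}=L^{r+1},$$

so (2) holds for these ranks. As for rank $k$, Lemma 1(1) shows that each word belongs to $U_{xy}$ for at most $kn^{k-d}C^k=k(CL)^k$ pairs. Pairs of rank $k$ thus add at most $k/(4k)^k\le1/(16k)$ to its load.

In both cases, every word of $W_K$ receives load greater than $1/(16k)$ from ranks satisfying (2). The total load from these ranks, over all words, is at most

$$2k\sum_r A(CL)^{r+1}K^{-r}\le2k^2ACL.$$

Hence $|W_K|\le32k^3ACL$. □

### B.2 The reductions

*Proof of Lemma 2.* Take *content words* $(v,t)\in V(H)\times[T]$ and $T$ additional *markers*. Let $\mathcal F$ consist of the edges of $H$ and its one-vertex sets. Since $|\mathcal F|\le M^2\le T^{k-1}$, each $e\in\mathcal F$ can be given its own string $c_e$ of $k-1$ markers. The corpus contains $c_e$ followed by $(v,t)$, for all $e\in\mathcal F$, $v\in e$ and $t\in[T]$.

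Given a proper coloring $\varphi$ of $H$, put $(v,t)$ in group $(\varphi(v),t)$ and give the markers private groups. A grouped sentence then reveals $e$, $t$ and $\varphi(v)$, and hence $v$. This proves the upper bound.

Conversely, two distinct content words whose vertices are equal or adjacent share a context. A lossless grouping must separate them. Each group therefore holds at most $\alpha(H)$ content words, which proves the lower bound. □

*Proof of Lemma 3.* No two kept draws clash. The positions have disjoint vocabularies, so the rank of a pair equals the number of positions where it differs. This number is at least $d$.

Given a proper coloring $\varphi$ of $H$, put every copy of $(v,t)$ in group $(\varphi(v),t)$. Linked words go to different groups, and any two kept sentences have linked words at some position. □

*Proof of Lemma 4.* The hypothesis implies $g\le m$, and we may assume $q\le1$.

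We begin with a bound on clashes. Fix a sentence $x$. Let $y$ have independent uniform words at $j\ge d$ positions and fixed words elsewhere. A clash requires either agreement of the $[T]$-coordinates at all $j$ positions, or agreement of the words at $j-d+1$ of them. Therefore

$$\Pr[y\text{ clashes with }x]\le p_j.\tag{3}$$

**Step 1: swaps that preserve the grouping.** For each tail position $i$, let $J_i$ be the graph on $\mathbb V_i$ joining linked words of the same group. Distinct pairwise unlinked words have the same $[T]$-coordinate, and their vertices are independent in $H$. An independent set of $J_i$ thus has at most $\alpha(H)$ words per group. It follows that $\alpha(J_i)\le m/(100kg)$.

Choose $g$ matchings in $J_i$ successively, each maximal among the edges not used before. Consider the words missed by one of them. By maximality, all edges of $J_i$ among these words belong to earlier matchings. These words therefore induce a graph of maximum degree at most $g-1$, which is $g$-colorable. So there are at most $g\,\alpha(J_i)\le m/(100k)$ of them.

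A *swap* $\sigma$ is a choice of one of these matchings at each tail position. There are $g^\ell$ swaps. A swap acts on sentences by exchanging each matched tail word with its partner and fixing all other words. It permutes the sentences with any given context, and $\gamma(\sigma x)=\gamma(x)$.

Call $x$ *$\sigma$-full* if all its tail words are matched. We have three properties.

- A sentence with a uniform tail fails to be $\sigma$-full with probability at most $1/100$.
- If $x$ is $\sigma$-full, then $x$ and $\sigma x$ do not clash, since they have linked words at $\ell\ge d$ positions.
- If $x$ is full for two different swaps, its two images differ, since the matchings at each position are edge-disjoint.

**Step 2: most swaps are unobstructed.** Consider one bundle, and condition on all earlier bundles. Let $Z\subseteq\Omega$ be the set of sentences clashing with one of their draws. By (1) and (3), $Z$ has density at most $1/200$.

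Call a context *good* if at most a $1/100$ fraction of its completions lie in $Z$. By Markov's inequality, the new context is good with probability at least $1/2$. For the first bundle it is always good. Fix a good context, and let $x^1,\dots,x^B$ be the draws of this bundle.

For $i\le s\le B$, call the index $i$ *$\sigma$-free at time $s$* if both of the following hold:

- $x^i$ is $\sigma$-full;
- neither $x^i$ nor $\sigma x^i$ lies in $Z$ or clashes with any $x^j$ with $j\le s$ and $j\ne i$.

In this case $x^i$ is kept, and $\sigma x^i$ would be kept if it were drawn next.

For $B/2\le s\le B$, let $\mathcal E_s$ be the event that, for every swap $\sigma$, at least $B/4$ indices $i\le B/2$ are $\sigma$-free at time $s$. This event depends only on the first $s$ draws, and $\mathcal E_{s+1}\subseteq\mathcal E_s$.

Fix $\sigma$. An index $i$ that is not $\sigma$-free at time $B$ has at least one of two defects:

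1. $x^i$ is not $\sigma$-full, or one of $x^i,\sigma x^i$ lies in $Z$ or clashes with an earlier $x^j$;
2. one of $x^i,\sigma x^i$ clashes with a later $x^j$.

Both $x^i$ and $\sigma x^i$ have uniform tails, independent of the other draws. Given the earlier draws, the first defect has probability at most

$$\frac1{100}+\frac2{100}+2Bp_\ell\le0.04.$$

Given the later draws, the second has probability at most $2Bp_\ell\le0.01$.

Reveal the draws forwards for the first defect and backwards for the second. Each defect count is then stochastically dominated by a binomial variable with parameters $B$ and $0.04$. By Hoeffding's inequality, it reaches $B/8$ with probability at most $e^{-2(0.085)^2B}\le e^{-B/100}$. If neither count reaches $B/8$, at least $B/4$ of the first $B/2$ indices are $\sigma$-free. A union bound over the swaps gives

$$\Pr[\mathcal E_B\text{ fails}]\le2g^\ell e^{-B/100}\le2m^ke^{-B/100}.\tag{4}$$

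**Step 3: a swapped sentence is drawn.** Let $\mathcal I_s$ be the event that $\gamma$ is injective on the kept draws among $x^1,\dots,x^s$. Suppose that $\mathcal E_s\cap\mathcal I_s$ holds, where $B/2\le s<B$.

Consider the sentences $\sigma x^i$ for which $i\le B/2$ is $\sigma$-free at time $s$. They are all distinct. For different $i$ they have different images under $\gamma$, by $\mathcal I_s$. For the same $i$ and different $\sigma$ they differ by Step 1. So there are at least $g^\ell B/4$ of them.

If $x^{s+1}$ is one of these sentences, it is kept and is confused with a different kept sentence. Since $x^{s+1}$ is uniform over $m^\ell$ sentences, and both families of events decrease with $s$,

$$\Pr[\mathcal E_{s+1}\cap\mathcal I_{s+1}]\le\exp\Big(-\frac{g^\ell B}{4m^\ell}\Big)\Pr[\mathcal E_s\cap\mathcal I_s].$$

Iterating $B/2$ times and adding (4) shows that $\Pr[\mathcal I_B]\le q$ for a good context.

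Losslessness requires $\mathcal I_B$ in every bundle. The first bundle alone gives the bound $q$. In each bundle, conditional on all earlier ones, $\mathcal I_B$ has probability at most $(1+q)/2$. Multiplying gives the other bound. □

*Proof of Lemma 5.* There are at most $n^n=\exp(O(m\ln m))$ groupings, up to renaming groups. We choose parameters so that the bound of Lemma 4 is $\exp(-\Omega(m\ln^2m))$. A union bound then gives, with probability $1-o(1)$,

$$C^*>\frac{m}{100kg\,\alpha(H)}.\tag{5}$$

Below, $c>0$ is a sufficiently small constant and $M$ is sufficiently large.

**Part 1.** Here $0<\theta<1$. Set $T=\lceil M^{(1-\theta)/\theta}\rceil$, so that $T=\Theta(m^{1-\theta})$. Put $b=\min\{T^d,m\}$. We claim that

$$T^kb=\Theta(m^{d+1}),\qquad T^k=O(m^{k-d+1}).\tag{6}$$

If $k\ge d^2$, then $T=\Theta(m^{(d+1)/(k+d)})$ and $d(d+1)\le k+d$. Thus $b=\Theta(T^d)$, which gives the first relation. The second follows from

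$$(k+d)(k-d+1)-k(d+1)=k(k-d)-d(d-1)\ge0.$$

If $k<d^2$, then $T^k=\Theta(m^d)$ and $b=\Theta(m)$. Both relations follow, because $d\le k-d+1$.

Now take

$$\ell=d,\qquad g=\lceil\ln^2m\rceil,\qquad B=2\lfloor b/(2g)\rfloor,\qquad R=\lfloor cT^k/B\rfloor.$$

We have $Bp_d\le(1+2^d)/g$, and (6) gives $RBp_k=O(c)$. So (1) holds. Also $T^k/B\ge g\to\infty$, so $RB=\Theta(T^k)$.

Put $\lambda=B^2g^d/(8m^d)$. Since $B\le m/g$ and $d\ge2$,

$$\frac1{8m^d}\le\lambda\le\frac18\Big(\frac gm\Big)^{d-2}\le\frac18.$$

The number $B$ is at least a fixed positive power of $m$, so $2m^ke^{-B/100}=o(\lambda)$. Hence $q\le1-\lambda/2$, and Lemma 4 gives probability at most $e^{-R\lambda/4}$. By (6),

$$R\lambda=\Theta\big(T^kb\,g^{d-1}/m^d\big)=\Theta(mg^{d-1})=\Omega(m\ln^2m).$$

Inequality (5) is now the required bound.

**Part 2.** Here $\beta<k$. Set $T=\lceil M^{\beta/(k-\beta)}\rceil$, so that $T^k=\Theta(m^\beta)$. Take

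$$\ell=k,\qquad R=1,\qquad B=2\lfloor cT^k\rfloor,\qquad g=\lceil m^{(k+1-2\beta)/k}\ln m\rceil.$$

Condition (1) holds because $\beta\le k-d+1$. Moreover $B^2g^k/m^k=\Omega(m\ln^km)$, and $B=\Theta(m^\beta)$ with $\beta>1$. Thus $q=\exp(-\Omega(m\ln^2m))$.

Finally, $\beta\le(k+1)/2$ implies that rounding changes $g$ by at most a constant factor. So $m/g=\Theta(m^{(2\beta-1)/k}/\ln m)$, and (5) gives the claim. □

### B.3 Harmonious coloring

*Proof of Theorem 2.* (a) Let $G$ have $N$ edges. Then $h(G)>\Delta$ and $h(G)\ge\sqrt{2N}$. Using $n$ colors gives ratio at most $n/\Delta$. It remains to find a harmonious coloring with $O(\sqrt{N\Delta})$ colors, and to return the better of the two.

Put $D=\min\{\Delta,\sqrt{N/\Delta}\}$ and $\Lambda=\sqrt{N/D}$. Give private colors to the vertices of degree greater than $D$. There are none if $D=\Delta$, and otherwise at most $2N/D=2\sqrt{N\Delta}$.

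Color the remaining vertices one at a time from a separate palette. The *weight* of a color is the sum of the degrees of the vertices currently having it. Give the next vertex $v$ the first color outside these three sets:

- the colors of weight greater than $\Lambda$, at most $2N/\Lambda$ in number;
- the colors of vertices within distance two of $v$ in $G$, at most $D\Delta$ in number;
- the colors already joined by an edge to the color of some neighbor of $v$.

Every color has weight at most $\Lambda+\Delta$, so the third set has size at most $D(\Lambda+\Delta)$. All three bounds are $O(\sqrt{N\Delta})$.

The second rule keeps the coloring proper and gives the colored neighbors of every vertex distinct colors. The new edges at $v$ therefore receive distinct pairs, and by the third rule these pairs were unused. So the coloring is harmonious.

(b) Consider a corpus of two-word sentences whose positions use disjoint vocabularies. View its sentences as the edges of a bipartite graph $G$. Every harmonious coloring is a lossless grouping. Conversely, splitting each group of a lossless grouping between the two sides gives a harmonious coloring. Hence

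$$C^*\le h(G)\le2C^*.\tag{7}$$

For $k=2$, the corpus of Lemma 2 has this form, with $n=\Theta(M^3)$. Fact 1 gives a gap of $\Omega(M^{1-2\delta})$, which exceeds $n^{1/3-\varepsilon}$ for small $\delta$ and large $M$.

(c) Choose a rational $0<a'<a$. Apply Lemma 5(2) with $k=2$, $d=1$ and $\beta=1+a'$.

The number of draws containing a given word is binomial with mean $\Theta(m^{a'})$. By Chernoff's bound and a union bound, all degrees are $O(m^{a'})$ with probability $1-o(1)$. By (1) and (3), each draw is kept with conditional probability at least $199/200$. So at least $B/2=\Omega(m^{1+a'})$ draws are kept with probability $1-o(1)$.

On these events, $\Theta(m)$ words occur in the corpus. Delete the others, which does not change $C^*$. The resulting graph has no isolated vertices, and its maximum degree is at most the $a$-th power of its number of vertices when $M$ is large.

Fact 1, Lemmas 3 and 5(2), and (7) give a gap of $\Omega(m^{a'/2-2\delta}/\ln m)$. Taking $a'$ close to $a$ and $\delta$ small completes the proof. □
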